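# Finite-memory samplers can uniformly beat best-of-n in win rate and KL divergence exactly when n is 2, 3 or 4

Claude

*Autonomous unpublished manuscript*

## Abstract

Best-of-n sampling is judged by its win rate against the reference distribution and by its Kullback–Leibler divergence from that distribution. Can another sampler, which sees only independent draws but may use more of them, be at least as good in both quantities for every finite reference distribution, and better for some? The answer changes at $n=5$. For $n=2,3,4$, a rule with a bounded number of draws keeps the win rate exactly and lowers the divergence whenever there are at least three responses (four if $n=4$). For $n=2$, four draws are necessary and sufficient. For $n\ge5$, every finite-memory sampler that is never worse than best-of-n has the same output distribution. The reason is that best-of-n is exactly optimal along a curve of reference distributions that lies in no algebraic hypersurface. The memory restriction cannot be dropped. With unbounded counters, best-of-n is beaten at every $n\ge2$, using at most $n+\varepsilon$ draws on average.

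## 1 The question

Label the responses to a prompt $1,\dots,k$ in order of strictly increasing reward. The reference distribution $p$ lies in the set $\Delta_k$ of positive probability vectors. Write $F_0=0$ and $F_i=p_1+\dots+p_i$. Call $[F_{i-1},F_i]$ the *cell* of response $i$, and let $m_i$ be its midpoint. With half credit for ties, a distribution $r$ has win rate and divergence

$$W(r)=\sum_i r_im_i,\qquad D(r)=\mathrm{KL}(r\|p)=\sum_i r_i\log\frac{r_i}{p_i}.$$

Best-of-n has output distribution $q_i=F_i^n-F_{i-1}^n$. Its log-likelihood ratios are

$$L_i=\log\frac{q_i}{p_i}=\log h(F_{i-1},F_i),\qquad h(u,v)=\sum_{j=0}^{n-1}u^jv^{n-1-j}.$$

Let $D^*$ be the least value of $D(r)$ subject to $W(r)\ge W(q)$. Call $D(q)-D^*$ the *avoidable divergence*, and call best-of-n *optimal at $p$* if it is zero.

For continuous references and $n\ge2$, best-of-n is close to optimal but not optimal [5]. Goyal [4] showed that a discrete reference can place it above its continuous tradeoff curve, against a conjecture of Beirami et al. [2]. This paper determines when best-of-n can be replaced by a method that is never worse.

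A *sampler* receives independent draws from $p$ and has no other information about $p$. It may use private randomness. It stops almost surely and returns a response with distribution $r=r(p)$. It *matches* best-of-n on $\Delta_k$ if

$$W(r)\ge W(q)\quad\text{and}\quad D(r)\le D(q)\qquad\text{for every }p\in\Delta_k.\tag{1}$$

It *beats* best-of-n if, in addition, one inequality is strict for some $p$. Inequalities that hold for every $p$ also hold after averaging over prompts.

Three kinds of samplers occur below.

- A *bounded* sampler uses at most a fixed number of draws.
- A *finite-memory* sampler has finitely many states. Each draw moves it to a random state whose law depends only on the current state and the draw. Halting states are labelled by responses. For fixed $k$, this class contains all bounded samplers and all rejection samplers with fixed acceptance probabilities.
- A *comparison* sampler uses only the order of its draws, including ties, and returns one of them. One such sampler works for all $k$.

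The proofs start from the identity

$$D(r)-D(q)=\sum_i(r_i-q_i)L_i+\mathrm{KL}(r\|q).\tag{2}$$

Suppose that $L_i=\alpha+\beta m_i$ for all $i$. Then $\beta\ge0$, since $L_i$ is nondecreasing, and

$$\mathrm{KL}(r\|q)=D(r)-D(q)+\beta\,\bigl(W(q)-W(r)\bigr).\tag{3}$$

At such a $p$, best-of-n is optimal and the inequalities in (1) force $r=q$. This settles $n=1$ and $k\le2$. If the points $(m_i,L_i)$ are not collinear, a small change of $q$ preserves $W$ and lowers $D$. Thus optimality is equivalent to collinearity.

For $n\ge2$ and $k\ge3$, call the pair $(n,k)$ *rigid* if $n\ge5$ or $(n,k)=(4,3)$, and *flexible* otherwise. The main result is that **some finite-memory sampler beats best-of-n on $\Delta_k$ if and only if $(n,k)$ is flexible.**

Theorem 1 gives an explicit improvement of best-of-2. Theorem 2 treats the rigid pairs. Corollary 5 extends it approximately to algorithms that know a uniform reference and make a bounded number of queries to a reward with $k$ levels. Theorem 6 treats the flexible pairs, where almost all avoidable divergence can be removed on any compact subset of $\Delta_k$. Theorem 9 treats unbounded memory. Section 6 states the limits of the results, and Section 7 credits earlier work.

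## 2 An exact improvement of best-of-2

Let $\omega(i,z)$ equal $1$, $1/2$ or $0$ according as $i>z$, $i=z$ or $i<z$. Take four draws. Let $I\le J$ be the first two in sorted order, and call the others $K$ and $Z$. If $I<J<K$, return

$$I\ \text{ with probability }\frac{\omega(K,Z)-\omega(J,Z)}3,\qquad K\ \text{ with probability }\frac{\omega(J,Z)-\omega(I,Z)}3.$$

In every other case return $J$.

**Theorem 1.** *Let $n=2$ and $k\ge3$. This rule has $W(r)=W(q)$ and $D(r)<D(q)$ for every $p\in\Delta_k$. No sampler with at most three draws beats best-of-2.*

*Proof.* For $i<j<l$, place the vector

$$\xi_{ijl}=(m_l-m_j,\ m_i-m_l,\ m_j-m_i)\tag{4}$$

on the coordinates $i,j,l$. It is orthogonal to the constant vector and to $m$. Also $\langle\xi_{ijl},f\rangle<0$ whenever $f_i$ is a strictly concave function of $m_i$. Since $\mathbb E\,\omega(i,Z)=m_i$,

$$r=q+\frac23\sum_{i<j<l}p_ip_jp_l\,\xi_{ijl}.$$

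Hence $W(r)=W(q)$. Moreover,

$$D(r)-D(q)=\langle r-q,\log(r/p)\rangle-\mathrm{KL}(q\|r).$$

It therefore suffices to show that $\log(r_i/p_i)$ is strictly concave in $m_i$.

On a block of consecutive cells with total length $w$, integration gives $\sum_{j<l}p_jp_l(m_l-m_j)=(w^3-\sum_j p_j^3)/6$. For the response $i$ with cell $[u,v]$, it follows that

$$\frac{r_i}{p_i}=u+v+\frac23\left(\frac{u^3+(v-u)^3+(1-v)^3-\sum_jp_j^3}6-\frac{u(1-v)(1+v-u)}2\right).$$

This simplifies to $R/3$, where

$$R=2(u+v)+u^2+v^2+\sigma,\qquad \sigma=\frac{1-\sum_jp_j^3}3.$$

Take three consecutive cells with lengths $a,b,c$ and values $R_1,R_2,R_3$. Let $[u,v]$ be the middle cell, and put $T=2+u+v\le4$. Then

$$R_2-R_1=(a+b)(T-a),\qquad R_3-R_2=(b+c)(T+c).$$

Both $b^2$ and $\sigma$ are at most $1-a$. Therefore

$$2R_2=T^2-4+b^2+2\sigma\le T^2-1-3a<T(T-a).\tag{5}$$

The logarithmic mean lies between the geometric and arithmetic means. With (5), this gives

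$$\frac{\log(R_2/R_1)}{a+b}\ge\frac{2(T-a)}{R_1+R_2}\ge\frac{2(T-a)}{2R_2-a(T-a)}>\frac T{R_2}.$$

Inequality (5) also gives $R_3/R_2>1+2c(T+c)/T^2>(1+c/T)^2$. Hence

$$\frac{\log(R_3/R_2)}{b+c}\le\frac{T+c}{\sqrt{R_2R_3}}<\frac T{R_2}.$$

The gaps between the midpoints are $(a+b)/2$ and $(b+c)/2$, so strict concavity follows.

Now suppose that a three-draw sampler matches best-of-2. The coordinates of $r-q$ are cubic forms in $p$. By lower semicontinuity of the divergence, (1) extends to the closed simplex. In particular, $r$ is supported on the support of $p$, and $r=q$ on every edge. On the face with vertices $i<j<l$ we thus have $r-q=p_ip_jp_l\,(c_i,c_j,c_l)$, with constants that sum to zero. The win-rate condition is $c_l(p_j+p_l)\ge c_i(p_i+p_j)$ throughout this face. It forces $c_i\le0\le c_l$. The linear term in (2) is then nonnegative, so $r=q$ on the face. A cubic form that vanishes on all these faces is zero. □

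For the distribution $(2/5,1/5,1/5,1/5)$ of [4], the rule gives $r=(316,353,513,693)/1875$, and the win rate remains $163/250$. As $\max_ip_i\to0$, the values $D(q)$, $D(r)$ and $D^*$ tend to about $0.193$, $0.181$ and $0.173$. In that limit the rule removes about three fifths of the avoidable divergence.

## 3 Exact optimality and rigidity

Let $\mathcal O\subset\Delta_k$ be the set of distributions at which best-of-n is optimal.

**Theorem 2.** *Let $(n,k)$ be rigid. Then $\mathcal O$ is nonempty, and no nonzero polynomial in $F_1,\dots,F_{k-1}$ vanishes on it. Every finite-memory sampler that matches best-of-n on $\Delta_k$ has $r=q$ on all of $\Delta_k$.*

The proof uses the following case of a theorem of Ax [1, Theorem 3].

**Ax's theorem.** *Let $z_1,\dots,z_d$ be germs of holomorphic functions of one variable. If no nontrivial rational linear combination of them is constant, then $\mathbb C(z_1,\dots,z_d,e^{z_1},\dots,e^{z_d})$ has transcendence degree at least $d+1$ over $\mathbb C$.*

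Define

$$g(t)=\log h(t,1),\qquad \psi(u,v)=\log\frac{h(u,v)}n-(n-1)\left(\frac{u+v}2-1\right).\tag{6}$$

The number five enters through the first lemma.

**Lemma 3.** *For $n\ge5$ there is $t_0\ge1$ such that $g''>0$ on $[0,t_0)$ and $g''<0$ on $(t_0,\infty)$.*

*Proof.* Direct differentiation shows that

$$(1-t^n)^2g''(t)=h(t,1)^2-n(n-1)t^{n-2}-nt^{2n-2}.$$

The coefficients on the right change sign three times. By Descartes' rule there are at most three positive roots, counted with multiplicity. The factor $(1-t^n)^2$ accounts for two, so $g''$ has at most one positive zero. Now $g''(0)=1$, and $g''(t)<0$ for large $t$. Finally,

$$g''(1)=\frac{(n-1)(n-5)}{12}\ge0.\qquad\square$$

Write $\psi_1,\psi_2$ for the partial derivatives of $\psi$. The polynomial $h$ is symmetric and homogeneous of degree $n-1$. For $n\ge5$, Lemma 3 and (6) therefore give three facts.

(a) $\psi(v,v)=(n-1)(\log v-v+1)\le0$, with equality only at $v=1$.

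(b) The function $\psi(\cdot,v)$ is strictly convex on $[0,v]$. Since $\psi(1,1)=\psi_1(1,1)=0$, we have $\psi(u,1)>0$ for $0\le u<1$.

(c) On $(u,\infty)$, the function $\psi_2(u,\cdot)$ first strictly increases and then strictly decreases. The first phase may be empty. Also $\psi_2(u,v)\le(n-1)(1/v-1/2)$.

The next lemma builds chains of adjacent intervals on which $\psi$ is constant.

**Lemma 4.** *Let $n\ge5$ and $x_0=0$. There are numbers $\eta_1>\eta_2>\dots>0$ and increasing analytic functions $x_j$ on $[0,\eta_j)$ such that*

$$x_{j-1}<x_j<2,\qquad \psi\bigl(x_{j-1}(\eta),x_j(\eta)\bigr)=\eta,\qquad \lim_{\eta\uparrow\eta_j}x_j'(\eta)=\infty.$$

*Proof.* Put $\eta_0=\infty$ and use induction on $j$. The induction also proves that $x_j(0)<1$ and that the limit $\bar x_j$ of $x_j$ at $\eta_j$ satisfies

$$\psi(\bar x_j,w)<\eta_j\qquad(w\ge\bar x_j).\tag{7}$$

Let $u=x_{j-1}(0)<1$. By (a) and (b), the function $\psi(u,\cdot)$ is negative just above $u$ and positive at $1$. Choose a zero $x_j(0)\in(u,1)$. The derivative $\psi_2(u,\cdot)$ is positive at some point on each side of this zero. By (c), it is positive at the zero.

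The implicit function theorem extends $x_j$ to a maximal interval $[0,\eta_j)\subset[0,\eta_{j-1})$ on which it is analytic and

$$\psi(x_{j-1},x_j)=\eta,\qquad x_j>x_{j-1},\qquad \psi_2(x_{j-1},x_j)>0.$$

Fact (c) gives $x_j<2$. Since $\eta\ge0\ge\psi(x_j,x_j)$, convexity gives $\psi_1(x_{j-1},x_j)\le0$. Hence

$$x_j'=\frac{1-\psi_1x_{j-1}'}{\psi_2}\ge\frac1{\psi_2}>0.\tag{8}$$

The number $\eta_j$ is finite, because $\psi$ is bounded above when both arguments lie in $[0,2]$.

Now let $u$ and $v$ be the limits of $x_{j-1}$ and $x_j$ at $\eta_j$. Then $\psi(u,v)=\eta_j>0$, so $u<v$ by (a). If $\eta_j=\eta_{j-1}$, this contradicts (7) for $j-1$. Thus $\eta_j<\eta_{j-1}$, and $x_{j-1}$ is analytic at $\eta_j$. Maximality forces $\psi_2(u,v)=0$. By (8), $x_j'\to\infty$.

It remains to prove (7). The function $\psi(u,\cdot)$ rises to $\eta_j>0$ at $v$, so its derivative is positive somewhere in $(u,v)$. By (c), the derivative is negative beyond $v$. For $w\ge v$ we therefore have $\psi(u,w)\le\eta_j$ and $\psi(w,w)\le0$. Since $u<v\le w$, convexity in the first argument gives $\psi(v,w)<\eta_j$. □

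*Proof of Theorem 2.* First let $n\ge5$. For $0<\eta<\eta_k$, set $F_i=x_i(\eta)/x_k(\eta)$. Homogeneity and Lemma 4 give

$$L_i=\alpha(\eta)+(n-1)x_k(\eta)\,m_i,$$

with $\alpha(\eta)$ independent of $i$. This curve therefore lies in $\mathcal O$.

No nontrivial linear combination of $x_1,\dots,x_k$ is constant on an interval. Indeed, let $j$ be the largest index in such a relation. By analyticity the relation holds on $(0,\eta_j)$. At $\eta_j$ the derivative of $x_j$ is unbounded, while the derivatives of the earlier functions stay bounded. This is impossible.

For $2\le i\le k$, put $z_i=(n-1)(x_i-x_{i-2})/2$. The system is triangular, so these functions are also linearly independent modulo constants. Subtracting consecutive equations in Lemma 4 gives

$$e^{z_i}=\frac{h(x_{i-1},x_i)}{h(x_{i-2},x_{i-1})}.$$

Thus all $z_i$ and $e^{z_i}$ lie in $\mathbb C(x_1,\dots,x_k)$. By Ax's theorem this field has transcendence degree at least $k$. So $x_1,\dots,x_k$ are algebraically independent, and so are $F_1,\dots,F_{k-1}$.

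Next let $(n,k)=(4,3)$. Write $a=F_1$, $b=F_2$ and

$$y=L_2-L_1=\log\frac{h(a,b)}{a^3},\qquad z=L_3-L_2=\log\frac{h(b,1)}{h(a,b)}.$$

The set $\mathcal O$ is the zero set of $\Phi=(1-a)y-bz$ in the triangle $0<a<b<1$. The function $\Phi$ is analytic for all $a,b>0$. It tends to $+\infty$ when $a\to0$ and $b$ has a positive limit. Also

$$\Phi(b,b)=(1-b)\left(\log4-\tfrac32\right)+O\bigl((1-b)^2\bigr),$$

which is negative for $b$ just below $1$. Hence $\mathcal O$ is uncountable.

Suppose that a nonzero polynomial vanishes on $\mathcal O$. Its zero set in the triangle is a finite union of points and analytic arcs. Then $\Phi$ vanishes identically on one of these arcs, along which $\mathbb C(a,b)$ has transcendence degree one. Since $y=\rho z$ with $\rho=b/(1-a)$, the functions $y,z,e^y,e^z$ all lie in $\mathbb C(a,b,z)$. By Ax's theorem, some nontrivial rational combination of $y$ and $z$ is constant.

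If $\rho$ were not constant, this would put $y$ and $z$ in $\mathbb C(a,b)$. Ax's theorem with $d=1$ would make both constant, and $\rho=y/z$ would be constant after all. So the arc lies on a line $b=\rho(1-a)$ with $\rho>0$. By analyticity, $\Phi$ vanishes on that line for $0<a<1$. Letting $a\to0$ gives a contradiction.

Finally, take a finite-memory sampler that matches best-of-n, and delete its unreachable states. Let $Q(p)$ be its transition matrix on the nonhalting states. The entries are linear in $p$. Almost sure halting makes $I-Q(p)$ invertible on $\Delta_k$. By Cramer's rule, $\det(I-Q)\,(r_i-q_i)$ is a polynomial. By (3) it vanishes on $\mathcal O$, so it vanishes identically. □

Rigidity has an approximate form that tolerates small losses, small reference probabilities and full knowledge of the reference. Let the reference be uniform on $M$ strings. A *grading* is a reward function from the strings onto $\{1,\dots,k\}$. If $p$ lists the frequencies of the grades, then best-of-n with uniform tie-breaking has win rate $W(q)$ and divergence $D(q)$.

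Consider any algorithm that knows the reference, adaptively looks up at most $N$ grades, and returns any string. Let $\bar r(p)$ be the distribution of the grade of its output when the grading is uniformly random with frequencies $p$.

**Corollary 5.** *Let $(n,k)$ be rigid and $\varepsilon\ge0$. Suppose that, for every grading, the algorithm has win rate at least $W(q)-\varepsilon$ and divergence at most $D(q)+\varepsilon$. Then*

$$\|\bar r(p)-q(p)\|_1\le C\sqrt{\varepsilon+1/M}$$

*for every frequency vector $p$, where $C$ depends only on $n,k,N$. Its gain in either quantity, averaged over the gradings with frequencies $p$, is at most $C(\varepsilon+1/M)^{1/4}$.*

*Proof.* We may assume that $M$ is large. The average win rate is $W(\bar r)$. By data processing and convexity, the average divergence is at least $D(\bar r)$.

Count the grade of the output as one more query, and discard repeated queries. The answers are at most $N+1$ draws without replacement. Replace them by independent draws. This defines a polynomial map $r(p)$ of degree at most $N+1$. Coupling shows that $\|r-\bar r\|_1=O(1/M)$ and that $r$ is $(N+1)$-Lipschitz in the $\ell^1$ norm.

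By Theorem 2, there is a finite set $\mathcal O_0\subset\mathcal O$ on which no nonzero polynomial of degree at most $\max(n,N+1)$ vanishes. Each point of $\mathcal O_0$ is within $O(1/M)$ of a frequency vector. At that vector $L_i=\alpha+\beta m_i+O(1/M)$, so (2) gives $\mathrm{KL}(\bar r\|q)=O(\varepsilon+1/M)$. Pinsker's inequality gives $\|r-q\|_1=O(\sqrt{\varepsilon+1/M})$ on $\mathcal O_0$. Equivalence of norms on the space of these polynomials extends the bound to $\Delta_k$.

The bound on the win-rate gain follows at once. For $0\le x\le n$ and $y\ge0$ we have $x\log x-y\log y\le C_n\sqrt{|x-y|}$. Cauchy–Schwarz then gives $D(q)-D(\bar r)\le C_n\|\bar r-q\|_1^{1/2}$. □

## 4 Bounded improvements below five

**Theorem 6.** *Let $n\in\{2,3,4\}$.*

1. *One bounded comparison sampler has $W(r)=W(q)$ and $D(r)\le D(q)$ for every $k$ and $p$. The inequality is strict whenever $(n,k)$ is flexible.*
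2. *Fix a flexible pair $(n,k)$ and $\varepsilon>0$. Some bounded sampler has $W(r)>W(q)$ and $D(r)<D(q)$ on all of $\Delta_k$, and also $D(r)\le D^*+\varepsilon$ whenever $\min_ip_i\ge\varepsilon$.*

The first lemma turns an exchange of probability among a few responses into a sampler.

**Lemma 7.** *Suppose that each $p$ and each tuple $i_1<\dots<i_d$ is assigned a vector $\delta\in\mathbb R^d$ with $\sum_a\delta_a=\sum_a\delta_am_{i_a}=0$. Suppose that comparisons with fresh draws give an unbiased estimate of $\delta$ whose entries are bounded in absolute value by a constant $B$. For $0<\tau\le1/(2Bd)$, there is a comparison sampler with*

$$W(r)=W(q),\qquad D(r)-D(q)\le\tau\,\mathbb E\langle\delta,L\rangle+\tau^2d\,\mathbb E|\delta|^2.\tag{9}$$

*The expectations are over $d$ independent best-of-n outputs in sorted order, with $\delta=0$ if they are not distinct.*

*Proof.* Draw independent best-of-n outputs $Y_1,\dots,Y_d$. Let $\delta_{(b)}$ be the entry attached to $Y_b$. Form the estimate $\hat\delta$, taken to be zero if there is a tie, and subtract the mean of its entries. The result is still unbiased and is bounded by $2B$. Return $Y_b$ with probability $1/d+\tau\hat\delta_{(b)}$.

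By symmetry,

$$r_i-q_i=\tau d\,q_i\,\mathbb E[\delta_{(1)}\mid Y_1=i].$$

Thus $\langle r-q,f\rangle=\tau\,\mathbb E\langle\delta,f\rangle$ for every vector $f$. Taking $f=m$ gives the win rate. Jensen's inequality gives

$$\mathrm{KL}(r\|q)\le\sum_i\frac{(r_i-q_i)^2}{q_i}\le\tau^2d^2\,\mathbb E\,\delta_{(1)}^2=\tau^2d\,\mathbb E|\delta|^2.$$

Now apply (2). □

A fresh draw is below $i$ with probability $F_{i-1}$ and at most $i$ with probability $F_i$. Hence any polynomial in the endpoints of the cells has a bounded unbiased estimate from a bounded number of draws.

For cells $X<Y<Z$, not necessarily adjacent, define

$$\Gamma(X,Y,Z)=m_Y\left(\frac{L_Y-L_X}{m_Y-m_X}-\frac{L_Z-L_Y}{m_Z-m_Y}\right),\qquad s(X,Y)=1-\frac{m_X}{m_Y}.$$

For $X=[u,v]$, put $\theta_X=(v-u)/(v+u)$.

**Lemma 8.** *For $n=2,3$, every triple of cells $X<Y<Z$ has $\Gamma(X,Y,Z)\ge s(X,Y)/8$. For $n=4$, every quadruple $V<X<Y<Z$ has*

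$$\left(\tfrac{11}2\theta_X\right)^{64}\Gamma(V,X,Y)+\Gamma(X,Y,Z)\ge\frac{s(X,Y)}{40}.\tag{10}$$

*Proof.* Write $\Gamma=\Gamma(X,Y,Z)$ and $s=s(X,Y)$. These numbers and the $\theta$'s are unchanged when all endpoints are multiplied by a positive constant. So assume $m_Y=1$. Adding an affine function of $m$ to $L$ does not change $\Gamma$, so $L$ may be replaced by $\psi$. On a cell with midpoint $m$,

$$\psi=(n-1)(\log m-m+1)+\log(1+\kappa\theta^2),$$

where $\kappa=0,\frac13,1$ for $n=2,3,4$. In particular $\psi(Y)\ge0$.

If $Z$ has midpoint $1+t$, its half-length is at most $t$. For $n=2,3,4$, the value of $h/n$ on $Z$ is then at most

$$1+t,\qquad 1+2t+\tfrac43t^2,\qquad 1+3t+4t^2+2t^3,$$

respectively. Each is at most $e^{(n-1)t}$, so $\psi(Z)\le0$. Therefore

$$\Gamma\ge-\psi(X)/s.\tag{11}$$

The right endpoint of $X$ is $(1+\theta_X)(1-s)\le1-\theta_Y$. Hence

$$\theta_X\le(1+\theta_X)s,\qquad \theta_Y\le s.\tag{12}$$

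For $n=2$ we have $-\psi(X)\ge s^2/2$. For $n=3$, use $\theta_X\le\min\{s/(1-s),1\}$ and the convexity of $(1-s)^{-2}$ on $[0,1/2]$. They give $\theta_X^2/3\le s^2\min\{\frac13+2s,\frac43\}$. Thus

$$\frac{-\psi(X)}{s^2}\ge1+\frac{2s}3+\frac{s^2}2-\min\left\{\frac13+2s,\frac43\right\}\ge\frac18,$$

with the minimum at $s=1/2$. This proves the first claim.

Let $n=4$. If $\theta_X\le1/5$, then $\theta_X\le6s/5$ by (12). Hence $-\psi(X)\ge\frac32s^2-\frac{36}{25}s^2=\frac3{50}s^2$.

If $\theta_X>1/5$, then $s>1/6$ and $X=[tv,v]$, with $t<2/3$ and $v\le1-\theta_Y$. The cubic Taylor bound gives $1+t+t^2+t^3\le e^{3t/2}$ on $[0,1]$. Consequently

$$\psi(X)\le3\log v+\tfrac52(1-v)+\tfrac32-\log4.$$

The right side increases on $(0,1]$. It is below $1/6$ at $v=1$ and below $-1/100$ at $v=5/6$.

With (11) and (12), the two cases show that every triple satisfies

$$\Gamma\ge-1,\qquad \Gamma\ge\frac{3s}{50}\ \text{ if }\theta_X\le\frac15,\qquad \Gamma\ge\frac1{100}\ \text{ if }\theta_Y\ge\frac16.$$

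Apply these bounds to both triples in (10). Put $w=(11\theta_X/2)^{64}$, and note that $(11/10)^8>(12/11)^8>2$.

- If $\theta_X\le1/6$, then $w\le6\theta_X/256\le7s/256$. The left side of (10) is at least $(3/50-7/256)s>s/40$.
- If $1/6\le\theta_X\le1/5$, the first term is positive and the second is at least $3s/50$.
- If $\theta_X\ge1/5$, then $w\ge256$, and the left side exceeds $1$. □

*Proof of Theorem 6.* Take $d=3$ for $n=2,3$ and $d=4$ for $n=4$. Write the left side of the inequality in Lemma 8 as $-\langle\zeta,L\rangle$, and put $s=s(X,Y)$. The vector $\zeta$ is orthogonal to the constant vector and to $m$. Its entries are rational functions of the endpoints. Their denominators are products of midpoints and positive differences of midpoints.

Choose such a product $U$ for which $U\zeta$ and $P=Us$ are polynomials. Set $\delta=PU\zeta$. Then $P>0$ and

$$\langle\delta,L\rangle\le-P^2/40,\qquad|\delta|^2\le CP^2$$

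for a constant $C$. For a small fixed $\tau$, Lemma 7 gives a bounded sampler with

$$W(r)=W(q),\qquad D(q)-D(r)\ge\frac\tau{80}\,\mathbb EP^2,\tag{13}$$

where $P=0$ on tuples with a tie. The right side is positive when $k\ge d$. This proves part 1.

For part 2, assume $\varepsilon<1/3$ and put $\mu=\min_ip_i\le1/3$. Every factor of $P$ is at least $\mu/2$, and $q_i\ge\mu^n$. So the gain in (13) is at least $\mu^A$ for some integer $A$.

Modify the sampler to return $k$ with probability $\gamma=(p_1\cdots p_k)^{A+2}$. A bounded number of fresh draws produces an event with this probability. The divergence rises by at most $\gamma\log(1/\mu)\le\mu^{A+1}$. The win rate rises by at least $\gamma q_1(m_k-m_1)\ge\gamma\mu^{n+1}$. The resulting bounded sampler $r^0$ therefore gains at least $\mu^{A'}$ over best-of-n in both quantities, for some $A'$.

Let $\pi_i\propto p_ie^{\beta m_i}$. Its win rate increases strictly from $1/2$ towards $m_k$ as $\beta$ runs over $[0,\infty)$. Choose $\beta$ so that $W(\pi)=W(q)$. This defines a continuous map $\pi(p)$ on $\Delta_k$. Identity (3), with $\pi$ in place of $q$, shows that $D(\pi)=D^*$.

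Define a sampler $r^N$ from the empirical distribution $\hat p$ of $N$ draws. If $\min_i\hat p_i\ge\varepsilon/2$, return a sample from $\pi(\hat p)$. Otherwise run best-of-n on fresh draws. We claim that its loss against best-of-n in each quantity is at most $o(1)\mu^{A'}$, uniformly in $p$, as $N\to\infty$.

On the compact set $\mu\ge\varepsilon/4$, the distribution $r^N$ is uniformly within $o(1)$ of a mixture of $\pi(p)$ and $q$. Such a mixture has no loss, so the claim holds there. For $\mu<\varepsilon/4$, the Chernoff bound shows that $\pi(\hat p)$ is used with probability at most $\mu^{cN}$, where $c=c(\varepsilon)>0$. By convexity each loss is at most $\mu^{cN-1}$. This proves the claim.

Use $r^0$ with probability $\varepsilon/(2\log n)$, and $r^N$ otherwise. For large $N$, both gains are positive everywhere. On the set $\mu\ge\varepsilon$, we have $r^N\to\pi$ uniformly, while $D(r^0)\le D(q)\le\log n$. So the mixture has divergence at most $D^*+\varepsilon$ there. □

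## 5 Unbounded memory

**Theorem 9.** *For every $n\ge2$ and $\varepsilon>0$, one comparison sampler with unbounded counters has the following properties for all $k$ and $p$. Its expected number of draws is at most $n+\varepsilon$. It has $W(r)=W(q)$ and $D(r)\le D(q)$. The inequality is strict unless best-of-n is optimal at $p$.*

*Proof.* Put $y_i=q_i/(np_i)\in(0,1]$. A coin with this success probability costs $n-1$ draws. Choose $a$ uniformly from $\{0,\dots,n-1\}$. Declare success if the first $a$ draws are below $i$ and the others are at most $i$.

Let $G$ count the failures before the first success. The variable that equals $1/G$ for $G\ge1$, and $0$ for $G=0$, has mean

$$\sum_{j\ge1}\frac{y_i(1-y_i)^j}j=-y_i\log y_i.$$

With $\xi=\xi_{ijl}$ from (4), set

$$\delta=-y_iy_jy_l\,\langle\xi,L\rangle\,\xi.$$

Since $\langle\xi,L\rangle=\langle\xi,\log y\rangle$, each entry of $\delta$ is a sum of three terms. Each term is a polynomial in the endpoints times one factor $y\log y$. Independent estimates of the factors give a bounded unbiased estimate of $\delta$.

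Since $|\xi|^2\le2$, Lemma 7 with a small $\tau<1/6$ gives $W(r)=W(q)$ and

$$D(r)-D(q)\le-\tau(1-6\tau)\,\mathbb E\bigl[y_iy_jy_l\langle\xi,L\rangle^2\bigr].$$

The expectation vanishes only when all the points $(m_i,L_i)$ are collinear.

For a best-of-n output, the expected number of flips needed to obtain $G$ is $\sum_iq_i/y_i=n$. The expected number of draws is therefore bounded in terms of $n$ alone. Run this sampler with a sufficiently small fixed probability, and best-of-n otherwise. Convexity preserves the conclusions, and the expected number of draws is at most $n+\varepsilon$. □

## 6 Scope

The same reward selects and judges the responses, as in [2] and [4]. Competitors may use more than $n$ draws. Only Theorem 1 gives a rule with small constants. Theorems 6 and 9 make no claim of practical efficiency, and the constant in Corollary 5 is not explicit.

Rigidity does not mean that the avoidable divergence is small. Take $p=(1-(t+1)/n,\ t/n,\ 1/n)$ with $n$ large. Move mass $2(t+1)/n$ from the worst response of $q$ to the other two, and split their total mass in the ratio $t:1$. The win rate does not fall. As $n\to\infty$, the saving in divergence tends to $(1-e^{-1})\log t-O(1)$, which is unbounded in $t$. Theorem 2 says that a finite-memory sampler cannot collect any of this saving without losing at some other reference distribution.

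For $n\ge5$, the optimal distributions of Section 3 have $p_1>1/(2e)$, because $\psi(0,x_1)\ge0$ and $x_k<2$. Thus Theorem 2 and Corollary 5 do not apply to competitors that need to succeed only when every reward level has small probability. It remains open whether a sampler with unbounded memory can beat best-of-n for $n\ge5$ if its number of draws has all exponential moments.

## 7 Prior work

Beirami et al. [2] bounded the win rate and divergence of best-of-n for discrete references, and compared it with the optimal policy in examples. Goyal [4] refuted their Conjecture 7.2 by giving extra mass to the worst response. That observation is the starting point here. Section 3 shows that suitable discrete references can remove the avoidable divergence entirely.

Gui, Gârbacea and Veitch [5] identified the exponential tilt that maximizes win rate at a given divergence, and showed that best-of-n is close to it for continuous references. Khalaf et al. [7] approximate that tilt in the same model with a Poisson number of draws. Yang et al. [11] prove asymptotic optimality for expected reward. Sriraman and Block [9] prove win-rate regret bounds with imperfect reward models that are optimal up to logarithmic factors. These results concern approximate or asymptotic optimality. They do not decide whether (1) can hold with a strict improvement.

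The criterion (1) is that of admissibility in statistics, where Stein [10] found the best-known threshold. Mossel and Peres [8] showed that finite automata produce rational functions of unknown probabilities, which is the last step of Theorem 2. The samplers of Sections 4 and 5 use standard Bernoulli factory ideas [6] and inverse binomial sampling [3]. Ax's theorem [1] is the only deep result used without proof.

## 8 Research process and AI disclosure

Claude, an AI system made by Anthropic, developed the results and wrote this paper, starting from [4]. The proofs have not been formalized, checked by computer or refereed. The decimal values in Section 2 are illustrations and play no part in the proofs.
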